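# The Error Floor in Learning Power-Law Markov Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how fast the probability of error decays with the number of samples $n$ when the graph of a zero-field ferromagnetic Ising model is drawn from the power-law configuration model on $p$ nodes. Let $\Delta$ be the maximum degree, and let the edge potentials lie in $[\theta_{\min},\theta]$, with $\theta_{\min}$ at least inverse polylogarithmic in $p$. For power-law exponent $\alpha>3$ and small $\theta$, the least average probability of error is**

$$\exp\Big(-(1\pm\epsilon)\,\kappa\,\theta^{-2}\ln\frac{p}{\Delta^2}\,\ln\frac{n}{\ln p}\Big),\qquad \kappa=0.2145\ldots,$$

**where $\epsilon$ can be made arbitrarily small by decreasing $\theta$. This holds for $\theta_{\min}^{-C}\le n/\ln p\le\exp(\min\{\theta\Delta/2,\,p^{1/C}\})$, with $C$ depending on $\epsilon$. It extends to $2<\alpha\le3$ for polylogarithmic degrees at high temperature. Thus the error has a floor, and does not decay exponentially in this range. If also $\Delta\le p^{1/5}$, sequential sampling removes the floor: error $\delta$ is achieved with $O(\theta_{\min}^{-2}\ln(p/\delta))$ samples on average.**

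***Index Terms*—Markov network, power-law graph, Ising model, reliability function, error floor**

## I. Introduction

A Markov network records the conditional independence relations of a random vector in a graph. Graphical model selection is the task of recovering this graph from samples. It can be read as a communication problem, with the graph as message, the samples as channel output and the learning algorithm as decoder.

Das, Netrapalli, Sanghavi and Vishwanath [1] apply this view to random graphs with a power-law degree sequence. They bound the number of samples at which recovery becomes possible. For weakly coupled ferromagnets, they state an error probability of $p^{-\Theta(1)}$, with $O(\ln p)$ samples when $\alpha>3$.

In coding theory, the question that follows capacity is the reliability function: how small can the error be once the blocklength exceeds the threshold? We answer it for the ensemble of [1] with weak couplings and no external field. This shows how far the guarantee $p^{-\Theta(1)}$ can be improved.

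**Related Work:** Sample bounds for power-law graphs begin with [2]. The local separation methods of [3], [4], on which [1] builds, succeed on almost every graph of an ensemble and discard the exceptional graphs. General algorithms [5]–[7] handle every graph, but their guarantees are exponential in $\theta\Delta$. Error exponents are known for fixed tree models [8].

Cliques and bundles of short paths are familiar obstacles to learning [5], [9], [10], because they make spins almost equal. Our converse uses this idea. What is new is the optimal tradeoff between the rarity of an obstacle in the ensemble and the number of samples it defeats. The outcome resembles the error floor that rare small subgraphs cause in LDPC ensembles [11]. The benefit of variable length has a precedent in feedback coding [12].

**Main Results:** Put

$$L=\ln\frac{n}{\ln p},\qquad \Lambda=\ln\frac{p}{\Delta^2}.$$

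Assume zero node potentials, $\theta_{\min}\ge(\ln p)^{-O(1)}$, and either $\alpha>3$, or $2<\alpha\le3$ with polylogarithmic degrees and the high-temperature condition (B2) below. For every $\epsilon\in(0,1)$ we find $\theta_0>0$ and $C$ such that, whenever

$$\theta\le\theta_0,\qquad C\ln(1/\theta_{\min})\le L\le\min\{\theta\Delta/2,\ p^{1/C}\},\tag{1}$$

the optimal average error satisfies, for large $p$,

$$1-\epsilon\ \le\ \frac{-\ln P_e^*(n)}{\kappa\,\theta^{-2}\Lambda L}\ \le\ 1+\epsilon.\tag{2}$$

Here $y_*=1.0886\ldots$ is the positive root of $\sinh 2y=4y$, and

$$c_*=\frac{2\tanh^2y_*}{y_*}=1.1651\ldots,\qquad \kappa=\frac1{4c_*}.$$

The rate is attained by a small subgraph that is magnetized although the rest of the graph is at high temperature. It consists of cliques of about $1.367/\theta$ nodes, all joined to a few hubs. The matching decoder rests on an extremal inequality showing that no other subgraph is asymptotically more harmful per independent cycle. We also give a sequential algorithm that avoids the floor when $\Delta\le p^{1/5}$. We make no claim of computational efficiency for either algorithm.

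## II. Preliminaries

**Ising Model:** For a graph $G=(V,E)$ with $V=\{1,\dots,p\}$ and edge potentials $\theta_{ij}\in[\theta_{\min},\theta]$, let

$$P(x)\propto\exp\Big(\sum_{ij\in E}\theta_{ij}x_ix_j\Big),\qquad x\in\{\pm1\}^p.$$

For a subgraph $K$, $P_K$ is the model on $K$ with the inherited potentials, and $e(K)$ is its number of edges. Given nodes $u,v\notin U$ and a value $x_U$, the four probabilities $P(x_U,x_u,x_v)$ are called *cells*. Their log-odds ratio is

$$R_P(u,v\mid x_U)=\ln\frac{P(x_U,+,+)\,P(x_U,-,-)}{P(x_U,+,-)\,P(x_U,-,+)}.$$

We use four standard facts [13], [14].

- **(F1) Griffiths.** With nonnegative edge and node potentials, products of spins have nonnegative means and covariances. Their means therefore increase with every potential.
- **(F2) FKG.** With nonnegative edge potentials and arbitrary node potentials, any two spins have nonnegative covariance.
- **(F3) Random clusters.** A zero-field ferromagnet is obtained by giving independent uniform signs to the components of a random subgraph. The probability that each of several specified pairs is disconnected in this subgraph can only decrease when edges are added to the model.
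- **(F4) Curie–Weiss.** On a $q$-clique with potentials $\theta$, if $q\to\infty$ and $q\theta\to\beta>1$, the mean spin converges in law to a uniform choice of $\pm\mu$, where $\mu=\tanh(\beta\mu)>0$.

### A. Learning Algorithm and Error Criterion

A learning algorithm $\phi$ maps $n$ independent samples to a graph. It knows the ensemble $\mathcal G$ and the interval $[\theta_{\min},\theta]$. Define

$$P_e^*(n)=\inf_\phi\ \frac1{|\mathcal G|}\sum_{G\in\mathcal G}\ \sup_{(\theta_{ij})}\ \Pr(\phi\ne G).$$

Let $\hat P$ be the empirical distribution. The Chernoff bound and the inequality $D(a\|b)\ge(\sqrt a-\sqrt b)^2$ for binary divergence give, for every event $A$,

$$\Pr\Big(\big|\sqrt{\hat P(A)}-\sqrt{P(A)}\big|\ge t\Big)\le2e^{-nt^2}.\tag{3}$$

## III. Configuration Model

Fix $\alpha>2$ and a constant $d_{\min}\ge1$, and let $\Delta\to\infty$ with $p$. As in [1], each degree $j\in[d_{\min},\Delta]$ is assigned to a positive number of nodes proportional to $j^{-\alpha}$, up to rounding. Hence $\Delta=O(p^{1/\alpha})$, and the number of edges satisfies $p/2\le m=O(p)$.

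The ensemble $\mathcal G$ consists of all simple graphs with these degrees $d_1,\dots,d_p$. To sample it uniformly, give node $i$ a set of $d_i$ points, pair the points uniformly, and condition on simplicity. Put $\nu=\sum_id_i(d_i-1)/(2m)$. We consider two regimes, both with $\theta_{\min}\ge(\ln p)^{-O(1)}$:

**(B1)** $\alpha>3$, in which case $\nu=O(1)$;

**(B2)** $2<\alpha\le3$, $\Delta\le(\ln p)^{O(1)}$ and $\nu\theta\le1/12$.

These include the degree scalings (A1), (A2) of [1]. In both, $\Lambda\ge\frac13\ln p$. Constants may depend on $\alpha$ and $d_{\min}$. Throughout, $p$ is sufficiently large; in particular $\Delta^2\le m/100$.

The first lemma is a standard switching estimate (see [15]).

**Lemma III.1.** *(a) Given at most $m/8$ pairs of the pairing, two specified further points are paired with probability at most $1/m$.*

*(b) Condition on $H\subseteq G$, where $e(H)\le m/8$, and let $uv\notin H$. Then $uv\in G$ with probability at most $\Delta^2/m$. If $u$ and $v$ each have at least $\Delta/4$ of their degree unused by $H$, this probability is at least $\Delta^2/(128m)$.*

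*Proof.* (a) Take a simple pairing containing the given pairs and $\{x,y\}$. Choose an ordered pair $(x',y')$ of the pairing, not among the given ones. Require that the node of $x'$ is neither equal nor adjacent to that of $x$, and likewise for $y'$ and $y$. There are at least $7m/4-4\Delta^2\ge m$ choices. Replacing the two pairs by $\{x,x'\}$ and $\{y,y'\}$ preserves simplicity, and the result determines both the original pairing and the choice.

(b) The upper bound follows from (a). For the lower bound, take $G\supseteq H$ without $uv$. Choose edges $ux$, $vy$ and an oriented edge $zw$, all outside $H$, with $z,w$ outside the closed neighborhoods of $x$ and $y$. There are at least $(\Delta/4)^2(7m/4-8\Delta^2)\ge\Delta^2m/16$ choices. Replace these three edges by $uv,xz,yw$. Each resulting graph arises at most $(2m)^2$ times, so the odds of $uv\in G$ are at least $\Delta^2/(64m)$. ∎

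### A. Graphs with Few Short Cycles

The analysis in [1] allows one cycle in each neighborhood. We need to allow many, and to know the probability of each additional one. Fix $\gamma\in(0,1/50]$ and put

$$\lambda=2\max(\nu,1),\quad r=\Big\lfloor\frac{\gamma\ln p}{\ln 3\lambda}\Big\rfloor,\quad \rho_k=k^2\Delta^2p^{3\gamma-1},\quad z_i=k\Delta(3\lambda)^i\ln p.$$

Call a positive integer $k$ *admissible* if $k\le\Delta/\theta$ and $\rho_k\le p^{-1/10}$. Then $k\Delta\le p^{0.45}$.

An *ear* of a subgraph $K$ is a walk of length at most $2r$ along distinct edges outside $K$, with the following properties. It starts in $K$, its inner nodes are distinct and lie outside $K$, and it ends in $K$ or at one of its inner nodes. Adding an ear adds one more edge than it adds nodes.

A *closure* of a node set $S$ is obtained by starting from $S$ with no edges and adding ears until none remains. Closures of this kind are common in random graph theory; see [16].

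Call $G$ *$k$-tame* if:

1. no set of two nodes admits $k$ successive ears;
2. no set of at most $2k$ nodes admits $21k$ successive ears;
3. every node has at most $z_r$ nodes at distance exactly $r$.

**Lemma III.2.** *Under (B1) or (B2), if $k$ is admissible, a uniform $G\in\mathcal G$ is $k$-tame with probability at least $1-3p^2\rho_k^k$.*

*Proof.* The subgraphs in conditions 1 and 2 have at most $44kr$ nodes and fewer than $m/8$ edges. To specify the next ear, of length $\ell$, choose its first and last points in at most $(44kr\Delta)^2$ ways. Choose each inner node, with its two points, in at most $\sum_id_i(d_i-1)\le\lambda m$ ways. By Lemma III.1(a), each ear multiplies the expected number of ear sequences by at most

$$(44kr\Delta)^2\sum_{\ell=1}^{2r}\frac{(\lambda m)^{\ell-1}}{m^\ell}\le\frac{(44kr\Delta)^2\lambda^{2r}}{m}\le\rho_k.$$

So condition 1 fails with probability at most $p^2\rho_k^k$, and condition 2 with probability at most $p^{2k}\rho_k^{21k}\le\rho_k^k$.

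For condition 3, explore breadth first from a node. Let $Z_i$ count the unpaired points at distance $i$ when stage $i$ starts, so that $Z_0\le z_0$. As long as the bounds $Z_j\le z_j$ hold, fewer than $m/8$ pairs are exposed. Each exposed pair adds $\xi\in[0,\Delta]$ points to the next stage, with conditional mean at most $\lambda$. Thus $\mathbb E[e^{\xi/\Delta}\mid\text{past}]\le e^{(e-1)\lambda/\Delta}$.

By Markov's inequality, the first violation occurs at stage $i+1$ with probability at most $e^{(e-4)\lambda z_i/\Delta}\le p^{-k}$. At most $Z_{r-1}$ nodes are at distance $r$. A union bound over nodes and stages gives $rp^{1-k}\le p^2\rho_k^k$. ∎

From now on, $\eta=\theta_{\min}/20$.

**Lemma III.3.** *Assume (B1) or (B2), with $\theta$ below a constant depending on $\gamma$. Let $k$ be admissible, $G$ be $k$-tame, and $K$ be a closure of a set of at most $2k$ nodes. Then, for every configuration $x_K$,*

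$$e^{-\eta}\le P(x_K)/P_K(x_K)\le e^\eta.$$

*Proof.* Consider the edges outside $K$ that have an endpoint at distance less than $r$ from $K$. They form a forest with one node of $K$ in each tree, since any edge outside a breadth-first forest would create an ear.

Condition on the spins at distance $r$ from $K$, of which there are at most $44krz_r$, and sum out the trees. This leaves the model $P_K$ with node potentials $b_w$. A field $y$ passes along an edge as $\operatorname{artanh}(\tanh\theta_{ij}\tanh y)$, which has absolute value at most $\theta|y|$. A fixed spin contributes at most $\theta$ to its neighbor. Hence

$$\sum_w|b_w|\le44krz_r\theta^r=44k^2r\Delta(3\lambda\theta)^r\ln p\le\eta/2.$$

To check the last step under (B1), note that $\lambda$ is bounded, so $(3\lambda\theta)^r\le1/p$ for small $\theta$, while $k^2\Delta\le p^{0.9}$. Under (B2), $3\lambda\theta\le1/2$ and $r=\Omega(\ln p/\ln\ln p)$, while $k$, $\Delta$ and $1/\eta$ are polylogarithmic.

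These fields change each probability by a factor within $e^{\pm\eta}$. Averaging over the conditioning completes the proof. ∎

## IV. Learning Algorithm: Analysis and Design

### A. Lower Bounds on Probability of Error (Converse)

In this subsection all edge potentials equal $\theta$, and the decoder may know this. The bounds therefore also apply to any larger family, including the one with node potentials in [1].

A *droplet* $H$ consists of $N$ disjoint $q$-cliques and $h\ge4$ further nodes, called hubs. Each hub is joined to every clique node. Thus $e(H)=N\big(\binom q2+qh\big)$. Let $M$ be the total spin of the Ising model on one isolated $q$-clique, and put $F(s)=\mathbb E\cosh(s\theta M)$.

**Lemma IV.1.** *Suppose $L\ge1$, $Nq+h\le\Delta/4$ and $2^{h+2}\big(F(h-4)/F(h)\big)^N\le e^{-L}$. Then*

$$P_e^*(n)\ge\frac1{2p^2}\Big(\frac{\Delta^2}{128m}\Big)^{e(H)+2}.$$

*Proof.* At least $\Delta/2$ nodes have degree at least $\Delta/2$. Fix a placement of $H$ on such nodes, and name four of the hubs $1,2,3,4$. Let $\mathcal B$ be the set of graphs that contain $H$ and the edges $12,34$, but neither $13$ nor $24$. Applying Lemma III.1(b) edge by edge gives

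$$|\mathcal B|/|\mathcal G|\ge\tfrac12\big(\Delta^2/(128m)\big)^{e(H)+2}.$$

For $G\in\mathcal B$, obtain $G'\in\mathcal G\setminus\mathcal B$ by replacing $12,34$ with $13,24$. This map is injective. The exponents of the two models differ by $\theta(x_1-x_4)(x_2-x_3)$. So the two models have the same conditional law outside the event

$$\mathcal E=\{x_1\ne x_4,\ x_2\ne x_3\}.$$

Under $P_H$, a hub configuration with sum $s$ has weight proportional to $F(s)^N$. The function $F$ is even and increases in $|s|$, and $\mathcal E$ forces $|s|\le h-4$. Hence $P_H(\mathcal E)\le2^h(F(h-4)/F(h))^N$.

In the random-cluster representation, $\mathcal E$ requires that $1$ is disconnected from $4$, and $2$ from $3$. Given these disconnections, $\mathcal E$ has probability at least $1/4$. By (F3), every graph containing $H$ therefore gives $\mathcal E$ probability at most $4P_H(\mathcal E)\le e^{-L}$.

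It follows that the $n$-sample laws of $G$ and $G'$ have common mass at least $(1-e^{-L})^n\ge p^{-2}$. The error probabilities of any decoder on $G$ and $G'$ sum to at least this much. Sum over $G\in\mathcal B$. ∎

**Theorem IV.2.** *(a) For every $\alpha>2$ and fixed $\theta>0$, there are $c,C>0$ such that $P_e^*(n)\ge p^{-CL}$ whenever $1\le L\le c\Delta$.*

*(b) Assume (B1) or (B2). For every $\epsilon\in(0,1)$ there are $\theta_0,C$ such that (1) implies*

$$P_e^*(n)\ge\exp\big(-(1+\epsilon)\kappa\theta^{-2}\Lambda L\big).$$

*Proof.* (a) Take $q=1$, $h=4$ and $N=\lceil(L+5)/\ln\cosh4\theta\rceil$ in Lemma IV.1.

(b) Let $\beta_*=y_*/\tanh y_*=1.367\ldots$ and $q=\lceil\beta_*/\theta\rceil$. The positive solution of $\mu=\tanh(\beta_*\mu)$ is $\tanh y_*$. By (F4), $F(s)\to\cosh(sy_*)$ for each fixed $s$ as $\theta\to0$.

Given a small $\gamma>0$, choose first $h$ large and then $\theta_0$ small, so that $F(h)/F(h-4)\ge e^{4(1-\gamma)y_*}$. Take

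$$N=\Big\lceil\frac{L+h+2}{4(1-\gamma)y_*}\Big\rceil.$$

Since $\beta_*/(4y_*)<0.32$, large $C$ and small $\theta_0$ give $Nq+h\le L/(2\theta)\le\Delta/4$. They also give

$$e(H)+2\le(1+O(\gamma))\frac{\beta_*^2L}{8y_*\theta^2}=(1+O(\gamma))\,\kappa\theta^{-2}L.$$

Apply Lemma IV.1, using $\ln(128m/\Delta^2)=\Lambda+O(1)$. The factor $2p^2$ is absorbed because $\theta^{-2}L$ is large and $\Lambda\ge\frac13\ln p$. ∎

### B. Learning Algorithm for Ising Model (Achievability)

**Neighboring Nodes:** In a ferromagnet, other paths cannot cancel an edge, a fact also exploited in [3], [4]. For every edge $uv$, every $U$ not containing $u,v$, and every $x_U$,

$$R_P(u,v\mid x_U)\ge4\theta_{\min}.\tag{4}$$

Indeed, with the edge deleted, (F2) makes the log-odds ratio nonnegative. Restoring the edge adds $4\theta_{uv}$.

**Non-neighboring Nodes:** To certify a non-edge, we need all four cells to carry enough probability. The next lemma bounds this probability in terms of the number of ears, and is the source of the sharp constant. Put

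$$B=4c_*(1+4\theta^{1/3})\theta^2.$$

**Lemma IV.3.** *Let $K$ be a graph with non-adjacent nodes $u,v$, in which every node of the remaining set $W$ has degree at least two. Let $\chi=e(K)-|W|$, and let the edge potentials lie in $[0,\theta]$ with $\theta\le10^{-3}$. Then*

$$\sum_{x_W}\min_{x_u,x_v}P_K(x_W,x_u,x_v)\ge\tfrac1{16}e^{-B\chi}.$$

*Proof.* In this proof $d_w$ is the degree in $K$, and $a_w\in\{0,1,2\}$ counts the edges from $w$ to $\{u,v\}$. Counting endpoints gives

$$2\chi=\sum_{w\in W}a_w+\sum_{w\in W}(d_w-2).\tag{5}$$

*Step 1: reduction to a partition function.* Let $\mathbb E_0$ refer to the model on the subgraph induced by $W$. Put $g_u=\sum_w\theta_{uw}X_w$, define $g_v$ likewise, and let $Z=4\,\mathbb E_0[\cosh g_u\cosh g_v]$. By Jensen's inequality, the sum in the lemma equals

$$Z^{-1}\,\mathbb E_0e^{-|g_u|-|g_v|}\ge Z^{-1}\big(\mathbb E_0e^{|g_u|+|g_v|}\big)^{-1}\ge Z^{-2}.$$

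By (F1), $\mathbb E_0[\sinh g_u\sinh g_v]\ge0$, so $Z\le4\,\mathbb E_0e^{g_u+g_v}$. It suffices to prove that $I:=\ln\mathbb E_0e^{g_u+g_v}\le B\chi/2$.

Let $\mu_w=\mu_w(s)\ge0$ be the mean of $X_w$ after tilting by $e^{s(g_u+g_v)}$. Then

$$I\le\theta\int_0^1\sum_{w\in W}a_w\mu_w(s)\,ds.\tag{6}$$

*Step 2: a mean-field bound.* The following inequality is of the type proved by Thompson [17]:

$$\operatorname{artanh}\mu_w\le\theta sa_w+\theta\sum_{j\in W,\ j\sim w}\mu_j.\tag{7}$$

To prove it, delete the edges at $w$ and restore them one at a time. Suppose $X_w,X_j$ have means $a,b$ just before $wj$ is restored, and let $t=\tanh\theta_{wj}$. By (F1), the new mean of $X_w$ is

$$\frac{a+tb}{1+t\,\mathbb E[X_wX_j]}\le\frac{a+tb}{1+tab}.$$

So its inverse hyperbolic tangent increases by at most $\operatorname{artanh}(tb)\le\theta b\le\theta\mu_j$.

*Step 3: a scalar inequality.* For $y,z>0$,

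$$\tanh y\,\tanh z\,(1/y+1/z)\le c_*.\tag{8}$$

Let $f(y)=(1+y_*^2/y^2)\tanh^2y$. Logarithmic differentiation shows that $f'(y)>0$ exactly when

$$y^{-2}\Big(\frac{\sinh2y}{2y}-1\Big)<y_*^{-2}.$$

The left side is increasing, and equality holds at $y_*$. Hence $f\le f(y_*)=2\tanh^2y_*$. By the arithmetic–geometric mean inequality, $y_*$ times the left side of (8) is at most $(f(y)+f(z))/2$. This proves (8).

*Step 4: counting.* Let $D=\theta^{-1/3}\ge10$. Split $W$ into the heavy nodes $\mathcal H=\{w:d_w>D\}$ and the light nodes $\mathcal L$. Let $j_w$ count the heavy neighbors of $w$, and let $e_{\mathcal H}$ count the edges inside $\mathcal H$.

For light $w$, (7) gives $\mu_w\le\theta D$. Applying (7) again gives

$$\mu_w\le\theta(sa_w+j_w)+\theta^2D^2.$$

For heavy $w$, multiply (7) by $\omega_w=\mu_w/\operatorname{artanh}\mu_w\le1$, taking $\omega_w=1$ if $\mu_w=0$. Sum over $\mathcal H$. An edge $wj$ inside $\mathcal H$ contributes $\theta(\omega_w\mu_j+\omega_j\mu_w)$, which is at most $\theta c_*$ by (8). Therefore

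$$\sum_{\mathcal H}\mu_w\le\theta\Big(c_*e_{\mathcal H}+\sum_{\mathcal H}a_w+\theta D\sum_{\mathcal H}d_w\Big).$$

Substitute both bounds in (6), using $a_w\le2$ on $\mathcal H$:

$$\frac I{\theta^2}\le\Big[2c_*e_{\mathcal H}+2\sum_{\mathcal H}a_w+\sum_{\mathcal L}\Big(\frac{a_w^2}2+a_wj_w\Big)\Big]+2\theta D\sum_{\mathcal H}d_w+\theta D^2\sum_{\mathcal L}a_w.$$

Since $d_w\ge\max(2,a_w+j_w)$, checking $a_w=0,1,2$ shows that

$$a_w^2/2+a_wj_w\le a_w+j_w+d_w-2.$$

Also $\sum_{\mathcal H}d_w=2e_{\mathcal H}+\sum_{\mathcal H}a_w+\sum_{\mathcal L}j_w$ and $c_*\ge1$. By (5), the bracket is thus at most $c_*(2\chi+2|\mathcal H|)$.

Equation (5) further gives $|\mathcal H|\le2\chi/(D-2)$, $\sum_{\mathcal H}d_w\le2\chi+2|\mathcal H|$ and $\sum_{\mathcal L}a_w\le2\chi$. Consequently

$$I/\theta^2\le2\chi\big[c_*(1+2.5/D)+1.25/D\big]\le2c_*\chi(1+4/D),$$

which is the required bound. ∎

**Lemma IV.4.** *Assume (B1) or (B2), with $\theta$ below a constant depending on $\gamma$. Let $k$ be admissible and $G$ be $k$-tame. Every non-edge $uv$ has a set $U$ with $|U|\le2k-2$ such that $|R_P(u,v\mid x_U)|\le4\eta$ for all $x_U$, and*

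$$\sum_{x_U}\min_{x_u,x_v}P(x_U,x_u,x_v)\ge\tfrac1{18}e^{-Bk}.$$

*Proof.* Let $K$ be a closure of $\{u,v\}$, and let $U$ be the neighbors of $u$ in $K$. The quantity $\chi$ of Lemma IV.3 is the number of ears, so $\chi<k$. By (5), $|U|\le2\chi$.

Under $P_K$, the spins $X_u,X_v$ are independent given $X_U$. Summing out $W\setminus U$ can only increase the sum of minima in Lemma IV.3. Lemma III.3 transfers both conclusions to $P$. ∎

**The Decoder:** The set $U$ may be large, so we pool its values into a small class of events. This follows the minimum distance method of Yatracos [18].

Let $\mathcal Q$ consist of the zero-field Ising laws on $V$ given by a list of at most $63k$ edges, with repetition allowed, whose potentials are multiples of $\eta/(126k)$ in $[0,\theta]$. Then $|\mathcal Q|\le p^{189k}$. Let $\mathcal A$ consist of the events

$$A(S,Q,Q')=\{x:\ Q(x_S)\ge e^{15\eta}Q'(x_S)\},\qquad 1\le|S|\le2k,\quad Q,Q'\in\mathcal Q.$$

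Thus $|\mathcal A|\le p^{380k}$. Put $\sigma=\theta_{\min}e^{-Bk/2}/30$.

> **Algorithm 1** (fixed sample size, parameter $k$)
>
> 1. Compute $\hat P(A)$ for every $A\in\mathcal A$.
> 2. Search for a $k$-tame graph in $\mathcal G$, with potentials in $[\theta_{\min},\theta]$, whose law $P'$ satisfies $|\sqrt{P'(A)}-\sqrt{\hat P(A)}|<\sigma/2$ for every $A\in\mathcal A$.
> 3. Output such a graph, or an arbitrary graph if none exists.

**Lemma IV.5.** *Under the assumptions of Lemma IV.4, let $P,P'$ be models on distinct $k$-tame graphs $G,G'\in\mathcal G$. Then some $A\in\mathcal A$ satisfies $|\sqrt{P(A)}-\sqrt{P'(A)}|\ge\sigma$.*

*Proof.* We first show that, if $|S|\le2k$, the marginal of $P$ on $S$ is within a pointwise factor $e^{\pm2\eta}$ of that of some $Q\in\mathcal Q$. Take a closure $K$ of $S$, with $j<21k$ ears. The count in (5) shows that at most $2j$ nodes outside $S$ have degree at least three in $K$.

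Sum out the degree-two nodes outside $S$. This replaces paths by single edges with potentials in $[0,\theta]$, and leaves at most $3j$ edges; loops can be dropped. Rounding the potentials down changes probabilities by a factor within $e^{\pm\eta}$. Lemma III.3 supplies the other factor. The same argument applies to $P'$.

Now choose an edge $uv$ of $G$ that is absent from $G'$. Take $U$ from Lemma IV.4 applied to $G'$, and put $S=U\cup\{u,v\}$. Let $Q,Q'$ approximate $P,P'$ on $S$.

By (4), the two log-odds ratios differ by at least $76\eta$ for every $x_U$. So for every $x_U$, some cell has $|\ln(P/P')|\ge19\eta$, and hence $|\ln(Q/Q')|\ge15\eta$. This cell lies in $A(S,Q,Q')$ or in $A(S,Q',Q)$. By Lemma IV.4, one of these two events, say $A$, has $P'(A)\ge e^{-Bk}/36$.

On the first event the ratio of the marginals $P/P'$ is at least $e^{11\eta}$ everywhere. On the second it is at most $e^{-11\eta}$ everywhere. In either case,

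$$|\sqrt{P(A)}-\sqrt{P'(A)}|\ge(1-e^{-\theta_{\min}/4})\sqrt{P'(A)}\ge\sigma.\qquad∎$$

**Performance Analysis:** We can now match the converse.

**Theorem IV.6.** *Assume (B1) or (B2). For every $\epsilon\in(0,1)$ there are $\theta_0,C$ such that, under (1), Algorithm 1 with suitable $\gamma$ and $k$ achieves*

$$P_e^*(n)\le\exp\big(-(1-\epsilon)\kappa\theta^{-2}\Lambda L\big).$$

*Proof.* Take $\gamma$ small and $k=\lfloor(1-\gamma)L/B\rfloor$. For large $C$, (1) gives $k\le\Delta/\theta$ and $k\le p^\gamma$. Hence

$$\ln(1/\rho_k)\ge\Lambda-5\gamma\ln p\ge(1-15\gamma)\Lambda,$$

and $k$ is admissible.

Suppose the true graph is $k$-tame and $|\sqrt{\hat P(A)}-\sqrt{P(A)}|<\sigma/2$ for all $A\in\mathcal A$. Then the true model passes Step 2, and by Lemma IV.5 no other graph does. By (3) and Lemma III.2, the average error is at most

$$3p^2\rho_k^k+2p^{380k}e^{-n\sigma^2/4}.$$

Since $k\le L\theta_{\min}^{-2}$ and $L\ge C\ln(1/\theta_{\min})$, for large $C$ we have

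$$\frac{n\sigma^2}4\ge\frac{\theta_{\min}^2e^{\gamma L}\ln p}{3600}\ge381k\ln p.$$

As $\rho_k\ge1/p$, the error is at most $5p^2\rho_k^k$. Finally, $k\ge(1-2\gamma)\kappa\theta^{-2}L$ for small $\theta_0$, and the factor $5p^2$ is absorbed as in Theorem IV.2. ∎

**Consequences of Theorems IV.2 and IV.6:** Together they prove (2). Let $\alpha>3$, and let $\theta_{\min}$ and $\theta$ be small constants.

- With $n=T\ln p$ and $T$ a large constant, the optimal error is $p^{-\Theta(\ln T)}$. Doubling the sample size only adds a bounded amount to the power of $p$.
- If $\Delta$ is a power of $p$, then polynomially many samples, $n=p^{\Theta(1)}$, give error $\exp(-\Theta(\ln^2p))$ and no less.
- At the largest cutoff $\Delta=p^{1/\alpha-o(1)}$, we have $\Lambda\sim(1-2/\alpha)\ln p$. Heavier tails therefore reduce reliability even for $\alpha>3$, where the sample bounds of [1] all have order $\ln p$.

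### C. Sequential Learning

The floor arises because a fixed sample size must provide for rare graphs. A sequential algorithm can instead recognize when it has finished. Inequality (4) certifies non-edges on every graph, and the configuration model fixes the number of edges. For $\delta\in(0,1/2)$, put

$$t_{n,s}=\sqrt{\big(2s\ln(2p)+\ln(n^2/\delta)\big)/n}.$$

> **Algorithm 2** (sequential, error target $\delta$). For $n=2,4,8,\dots$:
>
> 1. For each $(u,v,U,x_U)$, consider all nonnegative tables $(T_{\pm\pm})$ whose square roots are within $t_{n,|U|+2}$ of those of the four empirical cells.
> 2. Mark the pair $uv$ if, for some $(U,x_U)$, all these tables satisfy $T_{++}T_{--}<e^{4\theta_{\min}}T_{+-}T_{-+}$.
> 3. If at most $m$ pairs are unmarked, output them and stop. Otherwise clear the marks and continue.

**Theorem IV.7.** *Algorithm 2 errs with probability at most $\delta$ on every graph in $\mathcal G$, for all potentials in $[\theta_{\min},\theta]$. Suppose that (B1) or (B2) holds, $\Delta\le p^{1/5}$, and $\theta$ is below a suitable constant. Then the number of samples $\tau$ satisfies*

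$$\frac1{|\mathcal G|}\sum_{G\in\mathcal G}\ \sup_{(\theta_{ij})}\mathbb E\,\tau=O\big(\theta_{\min}^{-2}\ln(p/\delta)\big).$$

*Proof.* At most $(2p)^s$ events fix the values of $s$ spins. By (3), all confidence bounds at time $n$ hold except with probability $\delta/n^2$. When they hold, (4) prevents any edge from being marked, so any output is correct. Summing over $n$ proves the first claim.

Take $\gamma=1/50$. Every $k\le\Delta$ is then admissible. Let $k(G)$ be the least $k\le\Delta$ for which $G$ is $k$-tame, and let $k(G)=\Delta$ if there is none.

With $k=k(G)$, every non-edge $uv$ has a witness $(U,x_U)$ such that $|U|\le2k$, $|R_P|\le4\eta$, and all four cells are at least $\pi=8^{-k}/18$. If $G$ is $k$-tame, this follows from Lemma IV.4 by choosing the best $x_U$, since $e^B\le2$. Otherwise take $U$ to be all neighbors of $u$, so that $R_P=0$. Given all other spins, each value of $(X_u,X_v)$ has probability at least $e^{-4\theta\Delta}/4$. The most likely $x_U$ is then a witness.

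There is a power of two $n_k=O(k8^k\theta_{\min}^{-2}\ln(p/\delta))$ such that $t_{n,2k+2}\le\theta_{\min}\sqrt\pi/20$ for all $n\ge n_k$. Suppose the confidence bounds hold at such a time. In every table of a witness, the square roots are within a factor $1\pm\theta_{\min}/10$ of the true ones. The log-odds ratio of the table is thus at most $4\eta+8\theta_{\min}/9<4\theta_{\min}$. All non-edges are marked, and the algorithm stops.

Hence $\Pr(\tau>n)\le\delta/n^2$ for every power of two $n\ge n_k$, which gives $\mathbb E\tau\le n_k+1$. By Lemma III.2, $\Pr(k(G)>k)\le3p^{2-k/10}$. So the ensemble average of $k(G)8^{k(G)}$ is bounded. ∎

**Comparison with Previous Results:** For almost every graph, [3], [4] give consistency, and [1] states error $p^{-\Theta(1)}$. Taken at face value, that bound does not improve with further samples. The worst-case guarantees [5]–[7] do improve, but only begin at $n=e^{\Theta(\theta\Delta)}\ln p$, up to powers of $\theta_{\min}$. Formula (2) gives the optimal error between these regimes, subject to (1). We know of no earlier matching bounds on this error for a sparse random graph ensemble.

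For a concrete separation, take $\alpha>3$, small constant potentials, $\Delta$ a small power of $p$, and $\delta=\exp(-\ln^3p)$. A fixed sample size of $\exp(\Theta(\ln^2p))$ is necessary and sufficient. Algorithm 2 uses $O(\ln^3p)$ samples on average.

## V. Conclusion

For weakly coupled zero-field ferromagnets on the power-law configuration model, under (B1) or (B2) and in the range (1), the logarithm of the optimal error is proportional to $\ln(n/\ln p)$. Its leading constant as $\theta\to0$ is attained by Curie–Weiss droplets. When $\Delta\le p^{1/5}$, a stopping rule restores logarithmic dependence on $1/\delta$.

We have not determined the exact constant at a fixed positive $\theta$, or the reliability for $2<\alpha\le3$ with polynomially large degrees. It also remains open whether a polynomial-time decoder attains (2).
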